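# What a Background Model Is Worth in Partially Observable Online Change Detection for Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much detection delay is saved by modeling the dependence among $p$ data streams when only $m$ can be observed at a time. The streams follow exponential families whose natural parameters share a latent background, of any rank and joint law but of bounded strength in each stream. A sparse change shifts at least $s$ parameters by at least $\delta$, in random directions. The monitor trusts only the $r$-dimensional marginals of the in-control law and must keep its average run length above $\gamma$. We find the optimal delay up to constant factors, without asymptotics, and show that its order does not depend on the background. Watching $n$ changed streams yields evidence at rate $r\log(1+n\delta^2/r)$ when $r\ge2$ and, for bounded data, at rate $\min(n\delta^2,\delta)$ when $r=1$. Ignoring the dependence therefore costs an additive $(\log\gamma)/\delta$, and pairwise marginals reduce the cost to at most order $\log\gamma$. An explicit procedure attains these bounds. We also prove that Thompson sampling from a spike-slab posterior can be polynomially slower.

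**Keywords:** sequential sparse change detection • partially observable data • latent background • limited independence • minimax delay • exponential family

## 1. Introduction

In partially observable sequential change detection (POSCD), a monitor faces $p$ data streams and may read $m$ of them at each time. A few streams change at an unknown time. The monitor must decide where to look and when to raise an alarm, keeping the delay small and false alarms rare.

Real streams are dependent, and much of the work on POSCD goes into modeling this dependence. Guo et al. (2024) do so for exponential families. They write the vector of natural parameters as a low-rank Gaussian background, drawn afresh at each time, plus a sparse anomaly with a symmetric spike-slab prior. They then allocate sensors by Thompson sampling. Their theorems describe where the sensors settle in a limit and do not bound the delay.

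Their model raises three questions. First, how does a latent background affect the best achievable delay? Second, how much of it must be known? A joint law in high dimension cannot be validated in full, and reference data collected with $r$ sensors at a time reveal only its $r$-dimensional marginals. Third, does Thompson sampling attain the best delay?

We address these questions when the anomaly dictionary is the identity, as in the Poisson and binomial case studies of Guo et al. Suppose the average run length must be at least $\gamma$ under every in-control process with the given $r$-dimensional marginals, and put $L=\log\gamma$. Our main result is that the optimal delay for a sparse change has order

$$
D_r=\frac{\log p}{\delta^2}+\min_{1\le n\le m\wedge s}\left\{\frac{np}{ms\,\delta^2}+\frac{L}{I_r(n)}\right\},\tag{1}
$$

where $n$ is real and

$$
I_1(n)=\min(n\delta^2,\delta),\qquad I_r(n)=r\log\Big(1+\frac{n\delta^2}{r}\Big)\quad(r\ge2).\tag{2}
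$$

The three terms of (1) pay for multiplicity, for finding $n$ changed streams, and for confirming the change on them. The background does not appear. Both the upper and the lower bound hold for each individual background, with constants that depend only on one-stream quantities.

The proofs rest on two facts. Because the signs of the change are symmetric, a constant fraction of the discovered streams can be selected so that their signed sum obeys the moment bound of an independent sum, whatever the background. Conversely, dependence that is invisible in all $r$-dimensional marginals can imitate a change in $n$ streams at an information cost of order $I_r(n)$.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the procedure and the theorems. Section 5 specializes them to three distributions, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature Review

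### 2.1. Partially Observable Sequential Change Detection

Liu et al. (2015) and Zhang and Mei (2023) treat the streams separately. Zhang and Hoi (2019), Xian et al. (2021) and Guo et al. (2024) exploit their dependence and report empirical gains.

Optimality theory has mostly fixed $p$ and let $\gamma\to\infty$. Xu et al. (2021) obtain second-order optimality with one sensor, Veeravalli et al. (2024) treat general controlled sensing, and Chaudhuri et al. (2024) allow dependent streams with a specified joint law. Bandit methods are analyzed by Gopalan et al. (2021), Huang et al. (2026) and Kartzman et al. (2026). Doss and Zhu (2026) bound the delay of a Thompson rule for independent streams and list optimal sampling under dependence as open. To our knowledge, no earlier result gives matching bounds uniformly over the dimension and the dependence, or quantifies the effect of knowing the dependence only in part.

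### 2.2. Sparse Detection Under Dependence

For independent data, the $\log p$ term in (1) is familiar from Chan (2017), and the search cost from Lai et al. (2011) and Castro (2014). Our screening step follows the sequential search idea of Lai et al., and our lower bound for finding one changed stream follows Castro's argument.

Hall and Jin (2010) use a triangular factorization to show that known Gaussian correlation can help sparse detection, under decay conditions. Our selection step also treats the streams in order, but needs neither normality nor decay. Kotekal and Gao (2021) find minimax rates under equicorrelation. Composite in-control classes are studied by Unnikrishnan et al. (2011) and Shin et al. (2024). Like the latter, we control false alarms with nonnegative supermartingales.

### 2.3. Limited Independence and Thompson Sampling

Moment bounds under $r$-wise independence are classical (Schmidt et al. 1995), and Benjamini et al. (2012) study the extremal laws. O'Donnell and Zhao (2018) combine duality with hypercontractivity to bound the total variation distance to $r$-wise uniform laws on the cube. Lemma 4 adapts that idea to relative entropy on general spaces, through the low-degree likelihood ratio (Kunisky et al. 2019). Discarding items online to keep a sum balanced appears in Dwivedi et al. (2019).

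Thompson sampling is known to perform poorly in some large bandit problems (Zhang and Combes 2021, Russo and Van Roy 2022). Theorem 3 is a result of this kind for detection.

## 3. General POSCD Framework

### 3.1. Latent Background Model

The backgrounds $\boldsymbol\eta_t\in\mathbb R^p$ are independent over time with a common law $G$. Given $\boldsymbol\eta_t$, the observations $X_{1t},\dots,X_{pt}$ are independent. The density of $X_{it}$ with respect to a base measure is $\exp\{xu-b_i(u)\}$, evaluated at

$$
u=\eta_{it}+\xi_i\mathbf 1\{t>\tau\}.\tag{3}
$$

Here $\tau$ is the change point and $\boldsymbol\xi$ is the change. Guo et al. take $\boldsymbol\eta_t=\mathbf B_b\boldsymbol\theta_t$ with Gaussian $\boldsymbol\theta_t$. We restrict only the one-dimensional marginals of $G$.

**Assumption 1.** There are constants $0<\kappa\le1\le V$ and cut points $z_i$ such that, for every $i$ and all $|u|\le2$:

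(a) almost surely, $\eta_{it}+u$ is interior to the natural parameter space and $b_i''(\eta_{it}+u)\le V$;

(b) the probability $\pi_i(u)$ that $X_{it}>z_i$ under the shift $\xi_i=u$ satisfies $|\pi_i(u)-\pi_i(0)|\ge\kappa|u|$.

Write $P_{\boldsymbol\xi}$ for the law of $\mathbf X_t$ after the change and $P_0$ for its law before. At time $t$ a procedure selects a set $Z(t)$ of at most $m$ streams, using the past and fresh randomness, and observes them. It raises an alarm at a stopping time $N\ge1$. Let $\mathcal F_t$ denote its history through time $t$.

### 3.2. Partial Knowledge of the Background

Fix an integer $1\le r\le p$. An in-control process is *$r$-admissible* if, for every $t$, the conditional law of $\mathbf X_t$ given $\mathcal F_{t-1}$ and $Z(t)$ has the same $r$-dimensional marginals as $P_0$. The remaining dependence is unrestricted and may vary over time. A procedure is *$r$-valid* if $\mathbb EN\ge\gamma$ under every $r$-admissible process.

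For $r=p$ this is the usual average run length constraint with a known law. For $r=1$ nothing is assumed about the dependence.

### 3.3. Performance Criterion

Let $\mathcal A$ be the set of vectors $\mathbf a$ with entries in $\{0\}\cup[\delta,1]$, at least $s$ of them nonzero. The change is $\boldsymbol\xi=\boldsymbol\sigma\circ\mathbf a$, where $\boldsymbol\sigma$ has independent uniform signs, as under a symmetric spike-slab prior. We use the delay of Lorden (1971) in model (3), averaged over signs and maximized over supports and magnitudes:

$$
\mathrm{ADD}=\sup_{\mathbf a\in\mathcal A}\ \mathbb E_{\boldsymbol\sigma}\ \sup_{\tau\ge0}\ \operatorname{ess\,sup}\ \mathbb E_{\tau,\boldsymbol\sigma\circ\mathbf a}\big[(N-\tau)^+\mid\mathcal F_\tau\big].
$$

Let $\mathrm{ADD}_r^*$ be its infimum over $r$-valid procedures. These procedures may depend on $G$, although ours uses only the $r$-dimensional marginals of $P_0$.

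Throughout, $p\ge4$, $m$ and $s$ are integers in $[1,p]$, $0<\delta\le1$, and $\gamma\ge e$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and $V$, and $\asymp$ means equality up to such constants.

## 4. Specific Implementation Procedure

The procedure repeats a cycle of three stages and forgets all data between cycles. Its parameter is an integer $n\le m\wedge s$. Put

$$
\beta=\kappa\delta,\qquad Y_{it}=\mathbf 1\{X_{it}>z_i\}-\pi_i(0).
$$

Exponential families are stochastically increasing in the natural parameter. Hence $\mathbb EY_{it}=0$ for an unchanged stream, and $\sigma_i\mathbb EY_{it}\ge\beta$ for a changed one.

### 4.1. Screening

Set

$$
j_0=\lceil12/\beta^2\rceil,\qquad T_0=\lceil12\log p/\beta^2\rceil,\qquad T_1=2T_0+\Big\lceil\frac{56np}{ms\beta^2}\Big\rceil .
$$

Put the streams in uniformly random order. Whenever a sensor is free, it takes the next stream and observes it repeatedly. Let $U_j$ be the sum of the first $j$ values of $Y$ that it records. The stream is *dropped* at the first $j\in[j_0,T_0]$ with $|U_j|\le\beta j/2$. Otherwise it is *kept* after $T_0$ observations, with estimated sign $\hat\sigma_i=\operatorname{sign}U_{T_0}$. Either outcome frees the sensor.

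Screening lasts $T_1$ steps. The *list* consists of the first $\lceil5n/6\rceil$ kept streams, or all of them if there are fewer.

### 4.2. Balancing

For $r\ge2$, let $q\le r$ be the even integer specified in Section 4.3. Start from the function $W=0$ and go through the list in order. *Accept* stream $i$ if

$$
\hat\sigma_i\,\mathbb E_{P_0}[W^{q-1}Y_i]\le0,\tag{4}
$$

and in that case replace $W$ by $W+\hat\sigma_iY_i$. Each monomial in (4) involves at most $r$ streams, so the expectation is known. This stage takes no observations.

### 4.3. Choices of Test Statistics

The listed streams are now observed for $T_2=\lceil C_2(\delta^{-2}+L/I_r(n))\rceil$ steps. Let $W_t$ be the value of $W$ at step $t$, and put $\lambda=c_1\delta$. The constants are chosen in the order $C_1$ large, $c_1\le1/2$ small, $C_2$ large. There are three cases.

**(a) $r\ge2$ and $n\delta^2\le C_1$.** Take $q=2$ and $g(w)=\psi(\lambda w)-2\lambda^2n$, where $\psi$ clips its argument to $[-1,1]$.

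**(b) $r\ge2$ and $n\delta^2>C_1$.** Let $q$ be the largest even integer not exceeding $\min(r,2n\delta^2/C_1)$, and take

$$
\alpha=\Big(\frac{576\,q}{n\beta^2}\Big)^{q/2},\qquad g(w)=\log(1/\alpha)\,\mathbf 1\{w\ge n\beta/24\}-\log2 .
$$

In cases (a) and (b), the cycle ends with an alarm if $\sum_t g(W_t)\ge\log(2\gamma)$.

**(c) $r=1$ and $n\le1/\delta$.** Take $g(w)=\log(1+\lambda w)$. Balancing is unavailable, so we try $W=\sum_{i\in A}\hat\sigma_iY_i$ for every subset $A$ of the list. The cycle ends with an alarm if some subset gives $\sum_tg(W_t)\ge\log(2\gamma)+n\log2$.

**Algorithm 1 (Screen, Balance and Confirm).**

1. Let $n$ be the integer part of a minimizer in (1). For $r=1$ it is at most $1/\delta$, because $I_1$ is constant beyond that point.
2. At odd times, run consecutive cycles with this $n$.
3. At even times, run consecutive cycles with $n=1$.
4. Stop at the first alarm from either sequence.

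The second sequence guards against the rare sign patterns that line up with the background.

### 4.4. Theoretical Properties

Define $D_\infty$ by (1) with $I_\infty(n)=n\delta^2$.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies $\mathbb P(N\le t)\le t/(2\gamma)$ for all $t$ under every $r$-admissible process. It is $r$-valid, and $\mathrm{ADD}\le CD_r$.*

**Theorem 2.** *Let Assumption 1 hold, with $s\le p^{0.4}$ and $\gamma\ge D_r^2$. If $r=1$, suppose also that each observation lies in an interval of length $R$, and let $c$ depend on $R$. Then*

$$
\mathrm{ADD}_r^*\ge cD_r .
$$

*If the run length constraint is imposed only for i.i.d. $r$-admissible processes, the optimal delay is still at least $c\{D_\infty+L/I_r(s)\}$.*

Together these give $\mathrm{ADD}_r^*\asymp D_r$ for every background. The condition on $\gamma$ asks that the time between false alarms be long compared with the delay.

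**Corollary 1.** *Under the conditions of Theorem 2:*

(i) *If the in-control law is fully known, the optimal delay has order $D_\infty$ for every background, as it does for independent streams.*

(ii) *$\mathrm{ADD}_1^*\asymp D_\infty+L/\delta$.*

(iii) *For $r\ge2$, $\mathrm{ADD}_r^*\le C(D_\infty+L/r)$. As $\gamma\to\infty$, $D_r/D_\infty\to u/\log(1+u)$, where $u=(m\wedge s)\delta^2/r$.*

These statements follow from (1) and the relations $n\delta^2/2\le I_p(n)\le n\delta^2$, $1/I_1(n)=\max\{1/(n\delta^2),1/\delta\}$, and $1/I_r(n)\le1/(n\delta^2)+1/r$.

Corollary 1 says how much modeling is needed to be optimal in order for all large $\gamma$.

| Changed streams that can be watched at once | Marginals that must be trusted |
|---|---|
| $m\wedge s\lesssim1/\delta$ | one-dimensional |
| $1/\delta\ll m\wedge s\lesssim1/\delta^2$ | pairwise |
| $m\wedge s\gg1/\delta^2$ | of order $(m\wedge s)\delta^2$ |

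The last part of Theorem 2 shows that these costs do not come from letting the dependence vary in time. Restricting to i.i.d. processes leaves the order unchanged for $r=1$, and gains at most a factor of order $\log(2+s)$ for $r\ge2$.

**Remark 1.** Averaging over signs cannot be avoided. Let $s$ Gaussian streams share one standard normal factor, and shift all of them by $+\delta$. The divergence from $P_0$ is at most $\delta^2/2$ per step, however large $m$ and $s$ are. For independent streams the expectation in (4) is zero, and Theorem 1 holds for every sign vector.

We turn to Thompson sampling, in the simplest setting of independent $N(\xi_i,1)$ streams with $\tau=0$. Give the coordinates a common prior on $[-1,1]$ with mass at least $1/2$ at zero. At each step, form each stream's posterior, allowing any weights in $[0,1]$ on past log-likelihoods. Draw $\xi_i^\star$ independently from these posteriors. Observe the $m$ streams with the largest expected log-likelihood ratios $(\xi_i^\star)^2/2$, breaking ties uniformly.

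**Theorem 3.** *Let the $\xi_i$ be independent, equal to $+1$ and to $-1$ with probability $s/(2p)$ each and to zero otherwise, where $s\le p^{0.4}$. Fix $\zeta\in(0,1)$ and let $T=\lfloor p^{1-\zeta}/m\rfloor$. As $p\to\infty$, the total variation distance between the laws of the first $T$ steps of Thompson sampling with and without the change tends to zero.*

For example, take $m=1$, $s=\lfloor p^{0.4}\rfloor$ and $\gamma=p$. Algorithm 1 has delay $O(p^{0.6})$. Thompson sampling, with any alarm rule satisfying the false alarm bound of Theorem 1, has delay at least $p^{1-o(1)}$. The reason is that fresh draws rarely return to a stream often enough to examine it.

**Remark 2.** Theorem 3 concerns the sampling principle in Equation (5) of Guo et al. (2024), with the reward above and a bounded slab. It does not cover their Algorithm 2, which also inserts the posterior mean into the reward.

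## 5. Gaussian, Poisson and Binomial Data

Suppose that $\mathbb P(|\eta_{it}|\le K)\ge1/2$ for every $i$, and take $z_i=0$. In all three families the conditional probability of $X_{it}>0$ has a positive continuous derivative in the natural parameter. Assumption 1(b) therefore holds, with $\kappa$ depending only on $K$ and the family.

**Gaussian data.** With unit noise variance, $V=1$. The results cover $\boldsymbol\eta_t=\mathbf B_b\boldsymbol\theta_t$ for loadings of any rank, including rank above $m$, provided each coordinate has bounded mean and variance. Removing a strong background can still gain a factor that depends on $K$. That factor is contained in our constants.

**Poisson data.** Assumption 1(a) holds when the background intensities are bounded above. Theorem 1 also covers log-normal intensities, because its proof uses (a) only through $\mathbb E\sup_{|u|\le1}b_i''(\eta_{it}+u)\le V$. We do not claim Theorem 2 in that case.

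**Binomial data.** With $R$ trials, Assumption 1(a) holds for every background, with $V=\max(1,R/4)$. Theorems 1 and 2 then apply for every $r\ge1$.

## 6. Conclusion

The optimal delay for sparse changes with symmetric signs is governed, up to constants, by the order of the marginals that the monitor can trust. Beyond its strength in each stream, the background plays no role. Pairwise marginals suffice until the watched streams carry more than a constant amount of information per step.

Our constants are not sharp, the procedure needs lower bounds on the number and size of the shifts, and for $r=1$ it scans exponentially many subsets. Overlapping anomaly dictionaries and the exact order for $r=1$ with unbounded data are not settled here.

## Appendix A. Proof of Theorem 1

For $r=1$, "accepted" refers to the set that (4) would produce with $q=2$. The procedure cannot compute this set, but it is one of the subsets tried.

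**Lemma 1.** *The balanced sum satisfies $\|W\|_q^2\le(q-1)n$, where the norm is that of $L^q(P_0)$.*

*Proof.* When stream $i$ is accepted, let $\varphi(v)=\|W+v\hat\sigma_iY_i\|_q^2$. This function is continuously differentiable, and $\varphi'(0)\le0$ by (4). Wherever $F=W+v\hat\sigma_iY_i$ is not the zero function,

$$
\varphi''(v)=2(2-q)\|F\|_q^{2-2q}(\mathbb EF^{q-1}Y_i)^2+2(q-1)\|F\|_q^{2-q}\,\mathbb EF^{q-2}Y_i^2\le2(q-1),
$$

by Hölder's inequality and $|Y_i|\le1$. Each acceptance therefore raises $\|W\|_q^2$ by at most $q-1$. ∎

Fix $\mathbf a\in\mathcal A$ and a cycle that starts after the change. Call it *successful* if at least $n/6$ streams are accepted, all of them changed and with $\hat\sigma_i=\sigma_i$.

**Lemma 2.** *Outside a set of sign vectors of probability at most $4e^{-n/18}$, the cycle is successful with probability at least $1/4$. If $n=1$, this holds for every sign vector.*

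*Proof.* For the analysis, let screening and balancing continue through all the streams. The starting time of a stream is determined before it is observed. Its values from then on are therefore i.i.d. with its marginal law, whatever the dependence between streams.

First fix $\boldsymbol\sigma$ and consider three events.

*Event 1: for every stream, the sum of its first $T_0$ values differs from its mean by less than $\beta T_0/2$.* Values after a drop are included here. By Hoeffding's inequality this event fails with probability at most $2pe^{-\beta^2T_0/2}\le2p^{-5}$. On it, no unchanged stream is kept and every estimated sign is correct.

*Event 2: at most $n/6$ of the first $n$ changed streams are dropped.* For a changed stream let $M_j=\sigma_i(\mathbb EU_j-U_j)$. By Hoeffding's lemma, $\exp(2\beta M_j-\beta^2j/2)$ is a supermartingale. A drop at $j\ge j_0$ forces $M_j\ge\beta j/2$, so the supermartingale reaches $e^6$. This has probability at most $e^{-6}$. By Markov's inequality, Event 2 fails with probability at most $6e^{-6}$.

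*Event 3: the unchanged streams that precede the $n$th changed stream use at most $56np/(s\beta^2)$ observations.* Their expected number is at most $np/s$. Given the order, each uses on average at most $j_0+\sum_{j\ge j_0}2e^{-\beta^2j/2}\le14/\beta^2$ observations. So Event 3 fails with probability at most $1/4$.

All three events hold with probability at least $1/2$. Until the $n$th changed stream starts, all $m$ sensors are busy with earlier streams. Since $n\le m$, Event 3 implies that this stream and all earlier ones are decided within $T_1$ steps. On the three events, the list thus consists of at least $5n/6$ of the first $n$ changed streams, with correct signs. If $n=1$, its only member is accepted because $W=0$. This proves the last claim.

Now let $\boldsymbol\sigma$ be random. Call a changed stream $i$ *favorable* if $\sigma_i\mathbb E_{P_0}[W^{q-1}Y_i]\le0$, where $W$ is built from the streams that precede it. The schedule of those streams depends only on their own data, and their joint law depends only on their own shifts. Given the order, their signs and their data, $\sigma_i$ is therefore still uniform. So $i$ is favorable with conditional probability at least $1/2$.

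By the Azuma–Hoeffding inequality, the event $B$ that fewer than $n/3$ of the first $n$ changed streams are favorable has probability at most $e^{-n/18}$. By Markov's inequality, $\mathbb P(B\mid\boldsymbol\sigma)\le1/4$ outside a set of signs of probability at most $4e^{-n/18}$. If the three events hold and $B$ does not, at least $n/3-n/6$ listed streams are favorable, and these are accepted. ∎

**Lemma 3.** *Given that a cycle is successful, it ends with an alarm with probability at least $1/2$.*

*Proof.* Fix the accepted set $A$ and the signs. Given $\boldsymbol\eta_t$, generate each indicator $\mathbf 1\{X_{it}>z_i\}$ from its own uniform variable, so that it is monotone in the shift. Let $W^0$ be the value of $W$ with no shift, and $\underline W$ its value with shifts $\sigma_i\delta$. Then

$$
W_t\ge\underline W=W^0+H,
$$

where $H$ counts the indicators in $A$ that the shifts $\sigma_i\delta$ flip.

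Given the background, the flips are independent. By Pinsker's inequality each has conditional probability at most $\delta\sup_{|u|\le1}b_i''(\eta_{it}+u)^{1/2}$. Unconditionally each has probability at least $\beta$. Hence

$$
\mathbb E\underline W=\mathbb EH\ge n\beta/6,\qquad \mathbb EH^2\le\sqrt V n\delta+Vn^2\delta^2.\tag{5}
$$

Each $g$ is nondecreasing, so we may replace $W_t$ by $\underline W$. We claim that $\mu=\mathbb Eg(\underline W)$ satisfies

$$
\mu\ge cI_r(n),\qquad \operatorname{Var}g(\underline W)\le C(\mu+\mu^2).\tag{6}
$$

In cases (a) and (c), $n\delta^2\le C_1$, so Lemma 1 and (5) give $\mathbb E\underline W^2\le Cn$. We have $\psi(x)\ge x-x^2$ for all $x$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The latter range applies in (c) because $\lambda n\le1/2$. Thus

$$
\mu\ge\lambda n\beta/6-C\lambda^2n\ge cn\delta^2\ge cI_r(n)
$$

for small $c_1$. The variance is at most $4\lambda^2\mathbb E\underline W^2\le Cn\delta^2$, which gives (6).

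In case (b), (5) and the Paley–Zygmund inequality give $\mathbb P(H\ge n\beta/12)\ge c_0:=\kappa^2/(288V)$. Lemma 1 and Markov's inequality give

$$
\mathbb P(|W^0|\ge n\beta/24)\le\alpha\le1152/(\kappa^2C_1).\tag{7}
$$

For large $C_1$ it follows that $\mathbb P(\underline W\ge n\beta/24)\ge c_0/2$ and $\mu\ge(c_0/4)\log(1/\alpha)$. The variance is at most $\log^2(1/\alpha)\le C\mu^2$. Since $n\delta^2/q\ge C_1/2$ is large,

$$
\log(1/\alpha)\ge\frac q4\log\Big(1+\frac{n\delta^2}q\Big).
$$

Either $q\ge r/2$ or $q\ge n\delta^2/C_1$. In both cases the right side is at least $cI_r(n)$, using $I_r(n)\le n\delta^2$ in the second. This proves (6).

For large $C_2$, $T_2\mu$ is at least twice the alarm threshold. In case (c) this uses $I_1(n)/\delta^2=n$. By Chebyshev's inequality, the probability of no alarm is at most $C\{1/(T_2\mu)+1/T_2\}\le1/2$. ∎

**False alarms.** Consider any $r$-admissible process. Given the past, $W_t$ has mean zero and, for $r\ge2$, the same $q$th moment as under $P_0$. It follows that $\mathbb E[e^{g(W_t)}\mid\mathcal F_{t-1}]\le1$:

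- In case (a), use $e^{\psi(x)}\le1+x+2x^2$ and Lemma 1.
- In case (b), use the Markov bound in (7).
- In case (c), the conditional expectation equals one.

By Markov's inequality, with a union bound over at most $2^n$ subsets in case (c), each cycle raises an alarm with probability at most $1/(2\gamma)$. At most $t$ cycles end by time $t$. Hence $\mathbb P(N\le t)\le t/(2\gamma)$, and $\mathbb EN\ge\int_0^{2\gamma}\{1-t/(2\gamma)\}\,dt=\gamma$.

**Delay.** The function $I_r$ is concave and nondecreasing with $I_r(0)=0$, so rounding $n$ down costs at most a factor of two. The main cycles thus have length at most $CD_r$. Since $I_r(n)\le nI_r(1)$, the cycles with $n=1$ have length at most $CnD_r$.

Cycles that start after $\tau$ are independent of each other and of $\mathcal F_\tau$. By Lemmas 2 and 3, each main cycle raises an alarm with probability at least $1/8$ unless $\boldsymbol\sigma$ is exceptional. The cycles with $n=1$ do so for every $\boldsymbol\sigma$. Therefore

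$$
\mathrm{ADD}\le CD_r\,(1+4ne^{-n/18})\le CD_r.\qquad∎
$$

## Appendix B. Imitating a Change by Hidden Dependence

We use the following form of hypercontractivity (O'Donnell 2014, Chapter 10). Take a product of finite probability spaces in which every outcome of every factor has probability at least $\nu$. Say that $f$ has degree at most $r$ if it is a sum of functions of at most $r$ coordinates. Then $\|f\|_4\le(\sqrt3\,\nu^{-1/4})^r\|f\|_2$. Hölder's inequality gives $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, and so

$$
\|f\|_2\le(9/\nu)^{r/2}\|f\|_1.\tag{8}
$$

**Lemma 4.** *Let $F_0=\bigotimes_iF_{0i}$ and $F_1=\bigotimes_iF_{1i}$ be finite products of probability laws, with $x=\sum_i\chi^2(F_{1i}\|F_{0i})<\infty$. For every $r\ge1$ there is a law $Q\ll F_0$, with the same $r$-dimensional marginals as $F_0$, such that*

$$
\mathrm{KL}(F_1\|Q)\le6r\log(1+x/r).
$$

*Proof.* If $x\le r$, take $Q=F_0$ and use $\mathrm{KL}\le x\le2r\log(1+x/r)$. Otherwise put $M=x/r>1$ and $\nu=1/(1+M)$.

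*Step 1: reduction to coins.* For one coordinate let $\rho=dF_{1i}/dF_{0i}-1$. Draw a label as follows. A singleton $\{y\}$ with $\rho(y)=0$ has weight $F_{0i}(dy)$. A pair $(y,y')$ with $\rho(y)>0>\rho(y')$ has weight

$$
\frac{\rho(y)-\rho(y')}{\int\rho^+dF_{0i}}\,F_{0i}(dy)\,F_{0i}(dy').
$$

Given a singleton, report it. Given a pair, the null coin selects $y$ with probability $-\rho(y')/\{\rho(y)-\rho(y')\}$, and $y'$ otherwise. The alternative coin multiplies these probabilities by $1+\rho$.

This generates $F_{0i}$ and $F_{1i}$, and the label has the same law under both. The $\chi^2$ divergence of the coin averages to that of the coordinate. Do this independently for all coordinates.

*Step 2: coins with a large ratio.* Call a coin *large* if one side has likelihood ratio $\ell>1+M$. If that side has null probability $\omega$, the coin has $\mathrm{KL}\le\omega\ell\log\ell$ and $\chi^2\ge\omega(\ell-1)^2$. Hence

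$$
\frac{\mathrm{KL}}{\chi^2}\le\frac{2\log\ell}{\ell-1}\le\frac{2\log(1+M)}M .
$$

Under $Q$, the large coins will keep their independent null laws. Their expected total contribution to the divergence is at most $2r\log(1+M)$.

*Step 3: coins with a rare side.* Suppose a coin is not large and has a side with null probability $\omega<\nu$ and likelihood ratio $\ell$. Then $\nu\ell\le1$. Generate it in two stages. With probability $\omega/\nu$, toss a new coin that shows this side with probability $\nu$ under the null and $\nu\ell$ under the alternative. Otherwise report the other side.

Add the first stage to the label, whose law is still the same under both hypotheses. The expected $\chi^2$ divergence changes from $\omega(\ell-1)^2/(1-\omega)$ to $\omega(\ell-1)^2/(1-\nu)$, so it at most doubles.

*Step 4: duality.* Condition on all labels, and consider the coins that are tossed and are not large. All their null probabilities are at least $\nu$. Their total $\chi^2$ divergence $x'$ satisfies $\mathbb Ex'\le2x$. Let $\Lambda$ be their joint likelihood ratio. Its projection onto the functions of degree at most $r$ has squared norm

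$$
\sum_{|A|\le r}\prod_{i\in A}\chi_i^2\le\sum_{j\le r}\frac{(x')^j}{j!}\le e^r(1+x'/r)^r .
$$

By the Cauchy–Schwarz inequality and (8), every $f$ of degree at most $r$ satisfies

$$
|\mathbb E_0\Lambda f|\le\Gamma\|f\|_1,\qquad\Gamma=\{9e(1+M)(1+x'/r)\}^{r/2}.
$$

By the Hahn–Banach theorem there is a function $h$ with $|h|\le\Gamma$ and $\mathbb E_0hf=\mathbb E_0\Lambda f$ for all such $f$. Taking the one of least $L^2$ norm makes the choice measurable in the coin probabilities. The function

$$
1+\frac{\Lambda-h}{\Gamma}\ \ge\ \frac\Lambda\Gamma
$$

is then a probability density with the null $r$-dimensional marginals. The divergence of the alternative from this law is at most $\log\Gamma$.

Combine this law with the large coins and average over the labels to obtain $Q$. Each observation is a function of its own label and coin, so $Q$ has the required marginals, and $Q\ll F_0$. By data processing and Jensen's inequality,

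$$
\mathrm{KL}(F_1\|Q)\le2r\log(1+M)+\frac r2\log\{9e(1+M)(1+2M)\}\le6r\log(1+M).\qquad∎
$$

**Lemma 5.** *Let $\boldsymbol\xi\in\{0,\pm\delta\}^p$ have support $S$, and let $Z$ be any set of streams. Under the conditions of Theorem 2, there is a law $Q_{\boldsymbol\xi,Z}\ll P_0$ with the $r$-dimensional marginals of $P_0$ such that*

$$
\mathrm{KL}\big(P_{\boldsymbol\xi}|_Z\,\big\|\,Q_{\boldsymbol\xi,Z}|_Z\big)\le CI_r(|Z\cap S|).
$$

*Proof.* Condition on $\boldsymbol\eta$, and give the streams outside $Z\cap S$ their independent unshifted laws. For $i\in Z\cap S$, the $\chi^2$ divergence of the shifted law from the unshifted law is

$$
\exp\{b_i(\eta_i+2\xi_i)-2b_i(\eta_i+\xi_i)+b_i(\eta_i)\}-1\le e^{V\delta^2}-1\le C\delta^2.\tag{9}
$$

For $r\ge2$, apply Lemma 4 to these streams.

For $r=1$, each likelihood ratio is at most $e^{R\delta}$. With $w=e^{-R\delta}$ we may therefore write $F_{0i}=wF_{1i}+(1-w)F_i'$ for probability laws $F_i'$. The mixture $w\bigotimes F_{1i}+(1-w)\bigotimes F_i'$ has the unshifted one-dimensional marginals and gives divergence at most $R\delta$. The unshifted product gives at most $V|Z\cap S|\delta^2/2$. Use the better of the two.

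Finally, average over $\boldsymbol\eta$. This preserves the agreement of the marginals and cannot increase the divergence. ∎

## Appendix C. Proof of Theorem 2

Let $T=\lfloor c_*D_r\rfloor$ for a small constant $c_*$. If $T=0$, the result follows from $\mathrm{ADD}\ge1$. Otherwise suppose that an $r$-valid procedure has $\mathrm{ADD}\le T/2$. We derive a contradiction.

**Reduction to one block.** Put $\epsilon=s/p\le1/2$ and $d=\delta^2T$. Let $\Pi$ be the law under which the $\xi_i$ are independent, equal to $\pm\delta$ with probability $\epsilon/2$ each and to zero otherwise. Let $S$ be the support. A binomial law with integer mean has that mean as its median, so $\Pi(|S|\ge s)\ge1/2$.

Divide time into blocks of length $T$. Fix a history at the start of a block, with no alarm so far. Let $\mathbb P_{\boldsymbol\xi}$ be the law of the block when the change occurs at its start, and let $\mathbb P$ be its average under $\Pi$. By Markov's inequality, for almost every in-control history,

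$$
\mathbb P(\text{alarm in the block})\ge1/4.\tag{10}
$$

We will construct an admissible process whose law on finite histories is absolutely continuous with respect to the in-control law, so that (10) applies to almost all of its histories. Its block law $\mathbb Q$ will satisfy

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le1+L/8\quad\text{or}\quad\mathrm{TV}(\mathbb P,\mathbb Q)\le1/16.\tag{11}
$$

By (10) and data processing, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\frac14\log\{1/\mathbb Q(\text{alarm})\}-\log2$. Either part of (11) thus gives $\mathbb Q(\text{alarm})\ge\gamma^{-1/2}/(16e^4)$ in every block. Since $D_r\le\sqrt\gamma$,

$$
\mathbb EN\le16e^4\,T\sqrt\gamma\le16e^4c_*\gamma<\gamma,
$$

which is the contradiction. We now prove (11) in three cases.

**Case 1: $d\le(\log p)/(5V)$.** Take $\mathbb Q=\mathbb P_0$. Revealing every stream and every background can only increase the divergence. Given the backgrounds, the streams are independent under both laws. By (9) and convexity, each has $\chi^2$ divergence at most $\epsilon^2e^{Vd}$ over the block. Hence $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le(s^2/p)\,p^{1/5}\le1$.

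**Case 2: $64V\epsilon md\le1$.** Take $\mathbb Q=\mathbb P_0$ again. Each observation of a shifted stream adds at most $V\delta^2/2$ to the divergence, in either direction. Under $\mathbb P_0$ the selections do not depend on $S$. By convexity and the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le V\epsilon md/2\le1/128$. Pinsker's inequality gives (11).

**Case 3: neither condition holds.** Put $n=\min(m,s,64V\epsilon md)\ge1$. We first show that, at every step of the block,

$$
\mathbb E|Z(t)\cap S|\le n.\tag{12}
$$

Let $N_i$ count the observations of stream $i$ in the block. By joint convexity and the chain rule,

$$
K_i:=\mathrm{KL}\big(\mathbb P(\cdot\mid\xi_i=0)\,\big\|\,\mathbb P(\cdot\mid\xi_i\ne0)\big)\le\tfrac12V\delta^2\,\mathbb E[N_i\mid\xi_i=0].
$$

If an event has probabilities $u$ and $v$ under these two laws, the Hellinger bound gives $(\sqrt u-\sqrt v)^2\le K_i$, so $v\le2u+2K_i$. Apply this to the event $\{i\in Z(t)\}$, multiply by $\epsilon$, and sum over $i$. Since $\mathbb P(\cdot\mid\xi_i=0)\le2\mathbb P$,

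$$
\mathbb E|Z(t)\cap S|\le\epsilon(4m+2Vmd)\le22V\epsilon md,
$$

where we used $d\ge1/(5V)$. The left side is also at most $m$ and at most $\mathbb E|S|=s$. This proves (12).

Now define the in-control process. At the start of each block draw a fresh $\boldsymbol\xi\sim\Pi$, and at each step draw $\mathbf X_t$ from $Q_{\boldsymbol\xi,Z(t)}$. By Lemma 5 this process is admissible and absolutely continuous. Convexity, the chain rule, the concavity of $I_r$ and (12) give

$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\sum_t\mathbb E\,I_r(|Z(t)\cap S|)\le CT\,I_r(n).
$$

Evaluating (1) at this $n$ gives $D_r\le5VT+64VT+L/I_r(n)$. For $c_*\le1/(138V)$ it follows that $D_r\le2L/I_r(n)$. Thus $TI_r(n)\le2c_*L$, and (11) holds for small $c_*$. We conclude that $\mathrm{ADD}_r^*\ge T/2\ge c_*D_r/4$.

**I.i.d. processes.** Repeating the argument with $I_\infty$ in place of $I_r$ and $Q_{\boldsymbol\xi,Z}=P_0$ gives the bound $cD_\infty$. It uses only the law $P_0$.

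For the other term, let $T=\lfloor c_*L/I_r(s)\rfloor\le c_*D_r$, which we may assume is positive. If $\mathrm{ADD}\le T/2$, some $\boldsymbol\xi$ with exactly $s$ entries $\pm\delta$ has Lorden delay at most $T/2$. Then (10) holds for $\mathbb P_{\boldsymbol\xi}$. Take the i.i.d. process with law $Q_{\boldsymbol\xi,\{1,\dots,p\}}$. Its block divergence is at most $CTI_r(s)\le L/8$, and the same contradiction follows. ∎

## Appendix D. Proof of Theorem 3

Let $J=\lceil1/\zeta\rceil$, and generate the first $J$ observations of every stream in advance. As in Case 1 of Appendix C, the divergence between the laws of this array with and without the change is at most $(s^2/p)e^J\to0$.

Until some stream is selected for the $(J+1)$th time, the run is a function of the array and of independent randomness. It therefore suffices to show that, without a change, such a selection occurs by time $T$ with probability tending to zero.

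With probability at least $1-2J/p$, every entry of the array has absolute value at most $2\sqrt{\log p}$. Condition on such an array. Each weighted likelihood ratio against zero is at most $\exp(2J\sqrt{\log p})$ on $[-1,1]$. Its prior integral is at least $1/2$, because of the atom at zero. So every posterior has density at most

$$
\rho=2\exp\big(2J\sqrt{\log p}\big)=p^{o(1)}
$$

with respect to the prior.

For large $p$, at each step at least $p/2$ streams other than a given stream $i$ have never been observed, and their draws come from the prior. If the draw for $i$ also came from the prior, symmetry would bound its selection probability by $2m/p$. Its actual conditional selection probability is therefore at most $2\rho m/p$. The probability that some stream is selected $J+1$ times is then at most

$$
p\binom T{J+1}\Big(\frac{2\rho m}p\Big)^{J+1}\le p\,(2\rho\,p^{-\zeta})^{J+1}\le p^{-\zeta+o(1)}\to0.\qquad∎
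$$
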